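# Entrywise Stochastic Gradient Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Yuan and Feng showed that sparsity- or rank-constrained finite sums can be solved to squared error $\epsilon$ with $\mathcal O(1/\epsilon)$ stochastic gradients, whatever the sample size. In ambient dimension $D$, this amounts to $\mathcal O(D/\epsilon)$ partial derivatives, and no method that evaluates whole component gradients can do better. We show that most of these derivatives are unnecessary. Our entrywise stochastic gradient hard thresholding (ESG-HT) method gives each gradient entry its own mini-batch size.

Let $k^*$ be the target sparsity or rank, $\kappa$ the restricted condition number, $\rho$ the restricted strong convexity constant and $B$ the noise bound. Put $M=B^2/(\rho^2\epsilon)$. Under the same noise assumption, ESG-HT evaluates
$$\widetilde{\mathcal O}\big(D\sqrt\kappa+D\sqrt{k^*M}+\nu k^*M\big)$$
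entries, where $\nu=1$ for vectors and $\nu=\max\{d_1,d_2\}$ for $d_1\times d_2$ matrices. Thus the ambient dimension multiplies only $1/\sqrt\epsilon$, while $1/\epsilon$ is multiplied by the number of degrees of freedom. We prove that both terms involving $M$ are optimal up to logarithmic factors. The saving costs no additional samples or thresholding steps.

## 1 Introduction

This paper studies the problem
$$\min_x\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad\text{s.t. }\ \|x\|_0\le k^*\ \text{ or }\ \operatorname{rank}(x)\le k^*,\tag{1}$$
when both the sample size $n$ and the number $D$ of entries of $x$ are large. The cost of a stochastic method is usually measured in calls to an incremental first order oracle (IFO). One call produces $D$ partial derivatives, although the solution has far fewer free parameters. We ask how many of these derivatives must be computed.

**Table 1:** Cost of reaching squared estimation error $\epsilon$, up to the statistical error. Here $M=B^2/(\rho^2\epsilon)$. Constants and logarithmic factors are omitted, and the lower bound is displayed for $M\ge k^*$.

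| Method | Order of restricted convexity | #IFO | #Thresholding | #Gradient entries |
|---|---|---|---|---|
| FG-HT [2] | $\kappa^2k^*$ | $n\kappa$ | $\kappa$ | $Dn\kappa$ |
| Regularized IHT [4] (vectors) | $\kappa k^*$ | $n\kappa$ | $\kappa$ | $Dn\kappa$ |
| SVRG-HT [7] | $\kappa^2k^*$ | $n+\kappa$ | $n+\kappa$ | $D(n+\kappa)$ |
| HSG-HT [1] | $\kappa^2k^*$ | $\kappa+M$ | $\kappa$ | $D\kappa+DM$ |
| **ESG-HT** | $\kappa k^*$ | $\sqrt\kappa+M$ | $\sqrt\kappa$ | $D\sqrt\kappa+D\sqrt{k^*M}+\nu k^*M$ |
| **Lower bound** | | $M$ | | $D\sqrt{k^*M}+\nu k^*M$ |

**Full gradient methods.** Full gradient hard thresholding (FG-HT) converges linearly at the relaxed sparsity $\mathcal O(\kappa^2k^*)$ [2]. Modified thresholding [3] and adaptive regularization [4] lower this to $\mathcal O(\kappa k^*)$. For objective value guarantees, a smaller power of $\kappa$ is conditionally out of reach in polynomial time [5]. Conditional gradient sliding attains a $\sqrt\kappa$ rate for convex relaxations under restricted strong convexity [6]. The costs of these methods grow with $nD$.

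**Stochastic gradient methods.** Variance reduction makes the dependence on $n$ and $\kappa$ additive [7]. The HSG-HT method of Zhou, Yuan and Feng [1] removes $n$ by letting the mini-batch grow geometrically. Their IFO bound is stated as $\mathcal O(\kappa/\epsilon)$. With the noise level made explicit and at least one sample per step, it reads $\mathcal O(\kappa\log(1/\epsilon)+M)$. They also state a heavy-ball result for quadratics. Its proof equates the norm of a non-normal matrix with its spectral radius, so we do not use it as a baseline.

Multistage methods in $\ell_1$ geometry [8, 9] measure the noise in $\ell_\infty$. This helps greatly when the noise is spread evenly over the coordinates. Under the Euclidean noise bound of [1], however, every method that evaluates whole gradients needs $\Omega(DM)$ entries in the worst case (Theorem 2).

**Partial gradient methods.** Block coordinate hard thresholding [10] evaluates parts of gradients, but its cost depends on $n$. The closest work concerns linear regression with few observed attributes per example [11, 12, 13]. Kukliansky and Shamir [12] sample attributes according to estimated second moments. Murata and Suzuki [13] combine attribute sampling with hard thresholding. Their best dependence on the dimension requires the smallest nonzero coefficient to be large enough. We need no signal strength condition, and we treat general losses and rank constraints.

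**Overview of our approach.** HSG-HT varies the mini-batch size over time. We also vary it across entries. Each entry receives a small base batch, which limits the effect of one unusual sample. It receives more samples if a pilot sample shows that it is noisy, or if the current iterate puts weight on it. The resulting estimate may have a very large Euclidean error. We show that an entropic shrinkage step is sensitive only to a weighted error, which this allocation controls.

Several ingredients are borrowed:

- The outer recursion is Lan's accelerated stochastic approximation [16], with hard thresholding between stages as in [9].
- The shrinkage comes from matrix exponentiated gradient [17] and its hyperbolic form [18].
- Sampling according to the iterate, analyzed in local norms, is used in sublinear algorithms [14, 15]. Sampling entries by row and column weights resembles leverage score sampling [20].
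- The query points are kept sparse by Maurey's sampling argument [19].

**Highlight of results and contribution.**

*On gradient evaluation.* Our main contribution is the last column of Table 1. For vectors of dimension $d\ge\sqrt{k^*M}$, the entire run evaluates as many entries as $\widetilde{\mathcal O}(\sqrt\kappa+\sqrt{k^*M})$ whole gradients. The dependence on accuracy is then $1/\sqrt\epsilon$ instead of $1/\epsilon$, and the bound remains independent of $n$.

*On optimality.* Every randomized algorithm that queries gradient entries needs both terms involving $M$. This determines the entry complexity of (1), up to logarithmic factors, for all sufficiently small $\epsilon$ and $n\ge M$.

*On the other guarantees.* The IFO and thresholding counts, the required order of restricted convexity and the statistical error are retained or improved. Smoothness is needed only for $f$, not for the individual losses.

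## 2 Preliminaries

We treat both constraints at once by identifying $x\in\mathbb R^d$ with the matrix $\operatorname{diag}(x)$, whose rank is $\|x\|_0$. The variable lies in the space $\mathcal X$ of $d_1\times d_2$ matrices supported on a set $\mathcal E$ of $D$ positions:

- For sparsity constraints, $d_1=d_2=d$, $\mathcal E$ is the diagonal, and $\nu=1$. Singular vectors are always chosen to be signed coordinate vectors.
- For rank constraints, $\mathcal E$ contains all positions, and $\nu=\max\{d_1,d_2\}$.

A *line* is a row or a column. There are $\bar d=d_1+d_2$ lines, numbered with the rows first. Each position lies on two lines, and each line contains at most $\nu$ positions of $\mathcal E$. We write $e\in u$ if position $e$ lies on line $u$.

The Frobenius, nuclear and spectral norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. The hard thresholding operator $\Phi_k$ keeps the $k$ largest singular components. Let
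$$H(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix},$$
and let $H^*$ be its adjoint, which maps symmetric $\bar d\times\bar d$ matrices to $\mathcal X$. All $f_i$ are differentiable on $\mathcal X$.

**Assumption 1** (Restricted strong convexity). There is $\rho>0$ such that, whenever $\operatorname{rank}(x-x')\le s$,
$$f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge\tfrac\rho2\|x-x'\|^2.$$

**Assumption 2** (Restricted smoothness). For the same pairs, the left-hand side is at most $\frac\ell2\|x-x'\|^2$. We put $\kappa=\ell/\rho$.

**Assumption 3** (Bounded gradient noise). There is $B>0$ such that $\|\nabla f_i(x)-\nabla f(x)\|\le B$ for all $i$ and $x$.

These are the assumptions of [1], except that [1] imposes Assumption 2 on every $f_i$.

**Definition 1** (Complexity measures). An *entry query* $(i,x,e)$ returns $[\nabla f_i(x)]_e$. The *entry complexity* is the number of such queries, with a whole gradient costing $D$. The *IFO complexity* is the number of pairs $(i,x)$ that are queried at all. The *thresholding complexity* counts applications of $\Phi_k$ and of the shrinkage map defined below.

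Each thresholding operation takes one singular value decomposition (SVD) for matrices and none for vectors. We work in exact arithmetic, including the solution of monotone scalar equations.

## 3 Entrywise Stochastic Gradient Hard Thresholding

### 3.1 The ESG-HT Algorithm

The method runs in stages, each with a scale $r>0$. The parameters common to all stages are
$$N=\lceil88\sqrt\kappa\rceil,\quad a_t=\frac t{12\ell},\quad A_t=\frac{t(t+1)}{24\ell},\quad\gamma=\frac1{Nk^*},\quad b=2Nk^*,\quad L=\ln(2\bar d).\tag{2}$$
Those that depend on the scale are
$$\lambda=\frac r{L\sqrt{k^*}},\quad\mu=\frac{2a_NB}\lambda,\quad K=\frac{N\mu^2}L,\quad m=\Big\lceil\frac{4Na_N^2B^2}{r^2}\Big\rceil,\quad P=\lceil4\mu\ln(\bar dm)\rceil.\tag{3}$$

**Gradient estimation.** The diagonal of a positive definite matrix $Z$ records the current weight of each line.

> **Algorithm 1:** $\mathrm{Estimate}(y,Z)$
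>
> 1. Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$. Write $G^h=\nabla f_{i_h}(y)$, without evaluating these gradients.
> 2. Draw $P$ independent uniform pairs $(h,h')\in[m]^2$ and evaluate each $G^h-G^{h'}$. For each line $u$, let $v_u$ be the average of $\sum_{e\in u}(G^h_e-G^{h'}_e)^2$ over these pairs.
> 3. Set $n_u=\dfrac{\mu^2v_u}{4B^2}+K\dfrac{Z_{uu}}{\operatorname{tr}Z}$. For a position $e$ on lines $u,u'$, set $m_e=\lceil\mu+n_u+n_{u'}\rceil$.
> 4. Independently for each $e\in\mathcal E$, draw $m_e$ independent uniform indices $h\in[m]$. Let $g_e$ be the average of the corresponding values $G^h_e$.
>
> **Output:** $g$.

**Shrinkage.** Let $\theta=\sum_j\sigma_jp_jq_j^\top$ be an SVD with $\min\{d_1,d_2\}$ terms, and let $c^-\in\mathbb R$. Find $c\in\mathbb R$ and $\omega_j\in[0,\sigma_j]$ such that
$$\omega_j=2e^{c/\lambda}\sinh\frac{\sigma_j-\omega_j}\lambda,\qquad c+2\gamma\Big(\sum_j\sqrt{\omega_j^2+4e^{2c/\lambda}}+|d_1-d_2|e^{c/\lambda}\Big)=c^-.\tag{4}$$
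Lemma 2 shows that there is exactly one solution. Define $\mathrm{Shrink}(\theta,c^-)=(w,c,Z)$, where
$$w=\sum_j\omega_jp_jq_j^\top,\qquad Z=\exp\Big(\frac{H(\theta-w)+cI}\lambda\Big).$$
This is a smooth form of soft thresholding.

**Rounding.** Let $\mathrm{Round}(w)$ be the average of $b$ independent matrices, each equal to $\|w\|_*p_jq_j^\top$ with probability $\omega_j/\|w\|_*$. Set $\mathrm{Round}(0)=0$.

> **Algorithm 2:** ESG-HT
>
> **Input:** $x^0$ of rank at most $k^*$, a radius $R_0$, and a number of stages $J$.
>
> **For** $j=0,\dots,J-1$:
>
> 1. Set $r=2^{-j/2}R_0$ and use the parameters (2)–(3).
> 2. Set $x_0=x^j$, $\theta_0=w_0=\tilde w_0=0$, $c_0=\lambda\ln(r/\bar d)$ and $Z_0=(r/\bar d)I$.
> 3. **For** $t=1,\dots,N$:
>    - $y_t=\big(A_{t-1}x_{t-1}+a_t(x_0+\tilde w_{t-1})\big)/A_t$
>    - $g_t=\mathrm{Estimate}(y_t,Z_{t-1})$ and $\theta_t=\theta_{t-1}-a_tg_t$
>    - $(w_t,c_t,Z_t)=\mathrm{Shrink}(\theta_t,c_{t-1})$ and $\tilde w_t=\mathrm{Round}(w_t)$
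>    - $x_t=\big(A_{t-1}x_{t-1}+a_t(x_0+\tilde w_t)\big)/A_t$
> 4. Set $x^{j+1}=\Phi_{k^*}(x_N)$.
>
> **Output:** $x^J$.

### 3.2 Statistical Estimation Analysis

The following theorem covers both constraints. The target $x^*$ need not be stationary.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $s\ge16000\,\kappa k^*$. Let $x^*\in\mathcal X$ satisfy $\operatorname{rank}(x^*)\le k^*$ and $\|x^0-x^*\|\le R_0$. Then every query point of ESG-HT has rank at most $s$, its output has rank at most $k^*$, and*
$$\mathbb E\|x^J-x^*\|^2\le2^{-J}R_0^2+15000\,\frac{\Gamma^2}{\rho^2},\qquad\text{where }\Gamma=\|\Phi_{k^*}(\nabla f(x^*))\|.$$

The proof is in Appendix B.1. The constants have not been optimized.

For vectors, the statistical error is $\mathcal O(\sqrt{k^*}\|\nabla f(x^*)\|_\infty/\rho)$. It involves only the $k^*$ largest entries of $\nabla f(x^*)$, whereas Theorem 1 of [1] involves $\Omega(\kappa^2k^*)$ entries.

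The order $\Gamma/\rho$ cannot be improved. Take $f(x)=\frac\rho2\|x-z\|^2$, where $z$ has $2k^*$ entries equal to one and all others zero. The two halves of $z$ both solve (1), and both have $\Gamma=\rho\sqrt{k^*}$. Every point is at distance at least $\Gamma/(\sqrt2\rho)$ from one of them. This example also shows that the coefficient of order $1/\sqrt{\rho\ell}$ printed in [1] must be increased to order $1/\rho$.

We next count the work. The bounds below hold for every realization of the random choices.

**Corollary 1.** *Under the conditions of Theorem 1, let $0<\epsilon\le R_0^2/2$, $J=\lceil\log_2(R_0^2/\epsilon)\rceil$ and $M=B^2/(\rho^2\epsilon)$. Then $\mathbb E\|x^J-x^*\|^2\le\epsilon+15000\,\Gamma^2/\rho^2$. The entry complexity of ESG-HT is*
$$\mathcal O\Big(D\sqrt\kappa\,J+D\sqrt{k^*M}\,\log^2\big(\bar d(2+M)\big)+\nu k^*M\log^2\bar d\Big).$$
*Its IFO complexity is $\mathcal O(\sqrt\kappa J+M)$, and its thresholding complexity is $\mathcal O(\sqrt\kappa J)$.*

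The proof is in Appendix B.2. If repeated queries are cached, the entry complexity is also at most $D$ times the IFO complexity. Its order therefore never exceeds the bound for HSG-HT.

The saving translates into running time for sparse linear models $f_i(x)=\varphi_i(\langle z_i,x\rangle)$, possibly with a separable regularizer. Since the query points are $s$-sparse, the inner product costs $\mathcal O(s)$ per sample. Each gradient entry then costs $\mathcal O(1)$. The $1/\epsilon$ term in the time spent on gradients falls from $dM$ to $\widetilde{\mathcal O}(sM)$.

For matrices, the entry complexity measures how much gradient information is read or communicated. Its effect on running time depends on the loss, and each shrinkage step uses a full SVD.

## 4 Lower Bounds

The two noise terms in Corollary 1 have different causes. Averaging the noise on a known support takes $\nu k^*M$ entries. Finding entries whose signal is carried by rare samples takes $D\sqrt{k^*M}$ entries. Both effects occur for the losses
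$$f_i(x)=\tfrac\rho2\|x\|^2-\langle z_i,x\rangle,\qquad\|z_i\|\le B/2,\qquad\operatorname{rank}\Big(\sum_iz_i\Big)\le k^*.\tag{5}$$
These satisfy Assumptions 1–3 for every $s$ and every $\ell\ge\rho$. The minimizer $x^*=\frac1{\rho n}\sum_iz_i$ has rank at most $k^*$, and $\Gamma=0$.

**Theorem 2.** *Let $k^*\le\min\{d_1,d_2,D/4\}$ and $n\ge M=B^2/(\rho^2\epsilon)\ge1024$. Suppose that a randomized algorithm returns $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on every instance (5).*

*(i) If it accesses the losses through at most $T$ entry queries, then*
$$T=\Omega\Big(D\min\big\{M,\sqrt{k^*M}\big\}+\nu k^*M\Big).$$

*(ii) If it makes at most $T$ IFO calls, each returning $f_i(x)$ and all of $\nabla f_i(x)$, then $T\ge M/512$.*

The proof is in Appendix C. Queries may be adaptive, and neither the query points nor the output need have low rank.

Together with Corollary 1 and caching, part (i) shows that ESG-HT is optimal up to logarithmic factors whenever $\sqrt\kappa\le\min\{M,\sqrt{k^*M}\}$. Part (ii) is the classical mean estimation bound. It shows that the improvement is unavailable to any method that evaluates whole gradients.

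## 5 Conclusions

Allocating samples entry by entry reduces the noise-dependent cost of stochastic hard thresholding from $DM$ to $\widetilde{\mathcal O}(D\sqrt{k^*M}+\nu k^*M)$ partial derivatives. This is optimal up to logarithmic factors for both sparsity and rank constraints. Our results are theoretical and concern estimation error. We leave open whether the remaining term $D\sqrt\kappa\log(1/\epsilon)$ is necessary.

---

# Supplementary Material

Appendix A states the auxiliary lemmas. Appendices B and C prove the results of Sections 3 and 4, and Appendix D proves the lemmas. Every random choice of ESG-HT is made from a finite set, so all expectations in its analysis are finite.

## A Auxiliary Lemmas

For $Z\succeq0$ and $Y\succ0$, define
$$S(Z\|Y)=\operatorname{tr}(Z\log Z-Z\log Y-Z+Y),$$
with $0\log0=0$. We use the following standard facts; see [21].

**Lemma 1.** *All matrices below are symmetric.*

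*(a) (Klein.) $S(Z\|Y)\ge0$.*

*(b) (Golden–Thompson.) $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$.*

*(c) (Lieb, Tropp.) For fixed $U$ and bounded random $X$, $\mathbb E\operatorname{tr}e^{U+X}\le\operatorname{tr}\exp(U+\log\mathbb Ee^X)$.*

*(d) The matrix logarithm and the function $\operatorname{tr}\exp$ are monotone in the semidefinite order.*

**Lemma 2** (Shrinkage). *System (4) has a unique solution. Within a stage, write $\tau_t=\operatorname{tr}Z_t$ and $\Delta_t=w_t-w_{t-1}$. Then $w_t=H^*Z_t$ and $\|w_t\|_*\le\tau_t$. Given $Z^*\succeq0$, put $w^*=H^*Z^*$, $\tau_*=\operatorname{tr}Z^*$ and*
$$\Psi_t=\tfrac12\|w_t-w^*\|^2+\lambda S(Z^*\|Z_t).$$
*Then*
$$a_t\langle g_t,w_t-w^*\rangle\le\Psi_{t-1}-\Psi_t-\tfrac12\|\Delta_t\|^2-\lambda S(Z_t\|Z_{t-1})-\gamma\tau_t^2+\gamma\tau_*^2.$$

The next lemma is the main step. It takes the place of the Euclidean variance bound used in [1].

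**Lemma 3** (Entrywise estimation). *Fix $y\in\mathcal X$, $Z\succ0$ and $0<a\le a_N$, and let $g=\mathrm{Estimate}(y,Z)$. Under Assumption 3:*

*(a) $\mathbb Eg=\nabla f(y)$.*

*(b) At most $D(2P+1+\mu)+\nu(2\mu^2+K)$ entries are evaluated.*

*(c) Let $Z'\succeq0$ be any function of the random draws, and put $\Delta=H^*(Z'-Z)$. Then*
$$\mathbb E\Big[a\langle\nabla f(y)-g,\Delta\rangle-\tfrac14\|\Delta\|^2-\lambda S(Z'\|Z)\Big]\le\frac{2r^2}N+\frac\gamma4(\operatorname{tr}Z)^2.$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Fix a stage and condition on its starting point $x_0$. Put $w^*=x^*-x_0$ and $R=\|w^*\|$. We do not assume that $R\le r$.

Write $w^*=\sum_j\sigma_jp_jq_j^\top$ with at most $2k^*$ terms, and define
$$Z^*=\frac12\sum_j\sigma_j\binom{p_j}{q_j}\binom{p_j}{q_j}^{\!\top}.$$
Then $H^*Z^*=w^*$, the nonzero eigenvalues of $Z^*$ are the $\sigma_j$, and $\tau_*=\|w^*\|_*\le\sqrt{2k^*}R$. We use Lemma 2 with this $Z^*$.

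All $x_t$ and $y_t$ lie in the span of $x_0,x^*,\tilde w_1,\dots,\tilde w_N$. Every element of this span has rank at most
$$2k^*+Nb=2k^*(1+N^2)\le16000\,\kappa k^*,$$
because $N\le89\sqrt\kappa$. Assumptions 1 and 2 therefore apply to every pair of points used below.

**Step 1: one iteration.** Let $F_t=A_t(f(x_t)-f(x^*))$, so that $F_0=0$. The updates give
$$A_t(x_t-y_t)=a_t(\tilde w_t-\tilde w_{t-1})=A_{t-1}(x_{t-1}-y_t)+a_t(x^*-y_t)+a_t(\tilde w_t-w^*).$$
Apply smoothness between $y_t$ and $x_t$, and then convexity from $y_t$ to $x_{t-1}$ and to $x^*$. Since $\ell a_t^2/(2A_t)\le1/12$,
$$F_t-F_{t-1}\le a_t\langle\nabla f(y_t),\tilde w_t-w^*\rangle+\tfrac1{12}\|\tilde w_t-\tilde w_{t-1}\|^2.$$

Given all draws before the rounding at step $t$, the error $\tilde w_t-w_t$ has mean zero. Its mean square is at most $\|w_t\|_*^2/b\le\gamma\tau_t^2/2$. Split $\tilde w_t-\tilde w_{t-1}$ into $\Delta_t$ and two rounding errors, and use $\|u+u'+u''\|^2\le3(\|u\|^2+\|u'\|^2+\|u''\|^2)$. This yields
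$$\mathbb E[F_t-F_{t-1}]\le\mathbb E\Big[a_t\langle\nabla f(y_t),w_t-w^*\rangle+\tfrac14\|\Delta_t\|^2+\tfrac\gamma8(\tau_t^2+\tau_{t-1}^2)\Big].\tag{6}$$

The point $w_{t-1}$ is determined before $g_t$ is drawn. By Lemma 3(a),
$$\mathbb E\langle\nabla f(y_t),w_t-w^*\rangle=\mathbb E\langle g_t,w_t-w^*\rangle+\mathbb E\langle\nabla f(y_t)-g_t,\Delta_t\rangle.$$
Bound the first term by Lemma 2. Bound the second by Lemma 3(c), conditionally on the past, with $Z=Z_{t-1}$ and $Z'=Z_t$. The terms $\|\Delta_t\|^2$ and $S(Z_t\|Z_{t-1})$ cancel in (6), leaving
$$\mathbb E[F_t-F_{t-1}]\le\mathbb E\Big[\Psi_{t-1}-\Psi_t-\tfrac{7\gamma}8\tau_t^2+\tfrac{3\gamma}8\tau_{t-1}^2\Big]+\gamma\tau_*^2+\frac{2r^2}N.\tag{7}$$

**Step 2: summation.** Since $Z_0=(r/\bar d)I$ and $\ln(\sigma/r)\le\sigma/r$,
$$S(Z^*\|Z_0)=\sum_j\sigma_j\ln\frac{\sigma_j\bar d}r-\tau_*+r\le L\sqrt{2k^*}R+\frac{R^2}r+r.$$
As $\lambda=r/(L\sqrt{k^*})\le r$, it follows that
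$$\Psi_0\le\tfrac12R^2+\sqrt2\,rR+R^2+r^2\le2R^2+2r^2.$$
We also have $\Psi_N\ge0$, $N\gamma\tau_*^2\le2R^2$ and $\gamma\tau_0^2\le r^2$. Summing (7) gives
$$\mathbb E\Big[F_N+\frac\gamma2\sum_{t=1}^N\tau_t^2\Big]\le4R^2+5r^2.\tag{8}$$

**Step 3: estimation error.** Let $h=x_N-x^*=\sum_t(a_t/A_N)\tilde w_t-w^*$. The weights $a_t/A_N$ sum to one and are at most $2/N$. Moreover, $\|\tilde w_t\|_*\le\tau_t$. Jensen's inequality gives
$$\frac{\|h\|_*^2}{k^*}\le4R^2+4\gamma\sum_{t=1}^N\tau_t^2.\tag{9}$$

The leading $k^*$ singular components of $\nabla f(x^*)$ have Frobenius norm $\Gamma$, and the remainder has spectral norm at most $\Gamma/\sqrt{k^*}$. By Assumption 1 and Young's inequality,
$$F_N\ge A_N\Big(\frac\rho2\|h\|^2-\Gamma\|h\|-\frac{\Gamma\|h\|_*}{\sqrt{k^*}}\Big)\ge\frac{\rho A_N}4\|h\|^2-\frac{A_N\Gamma^2}\rho-\frac{\|h\|_*^2}{8k^*}-2A_N^2\Gamma^2.$$
Combining this with (8) and (9),
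$$\frac{\rho A_N}4\,\mathbb E\|h\|^2\le5(R^2+r^2)+\frac{A_N\Gamma^2}\rho+2A_N^2\Gamma^2.$$

Since $\Phi_{k^*}(x_N)$ is at least as close to $x_N$ as $x^*$ is, we have $\|\Phi_{k^*}(x_N)-x^*\|\le2\|h\|$. By (2), $320\le\rho A_N\le334$. Hence
$$\mathbb E\|\Phi_{k^*}(x_N)-x^*\|^2\le\frac{80(R^2+r^2)}{\rho A_N}+(16+32\rho A_N)\frac{\Gamma^2}{\rho^2}\le\frac{R^2+r^2}4+11000\frac{\Gamma^2}{\rho^2}.$$

**Step 4: induction over stages.** Let $E_j=\mathbb E\|x^j-x^*\|^2$. Taking full expectations,
$$E_{j+1}\le\tfrac14\big(E_j+2^{-j}R_0^2\big)+11000\,\Gamma^2/\rho^2.$$
We have $E_0\le R_0^2$ and $15000/4+11000\le15000$. Induction gives $E_j\le2^{-j}R_0^2+15000\,\Gamma^2/\rho^2$ for every $j$. $\square$

### B.2 Proof of Corollary 1

The error bound is immediate from Theorem 1. Each stage uses $N+1$ thresholding operations, which gives the thresholding count.

For a stage of scale $r$, put $M_r=B^2/(\rho^2r^2)$. Since $Na_N=N^2/(12\ell)=\mathcal O(1/\rho)$, the choices (3) give
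$$Nm=\mathcal O(\sqrt\kappa+M_r),\qquad m=\mathcal O(1+M_r),\qquad N\mu=\mathcal O\big(L\sqrt{k^*M_r}\big).$$
The stage uses at most $Nm$ IFO calls. By Lemma 3(b), the number of entries it evaluates is at most
$$3DN+DN\mu\big(1+8\ln(\bar dm)\big)+\nu(N\mu)^2\Big(\frac2N+\frac1L\Big),$$
which is
$$\mathcal O\Big(D\sqrt\kappa+D\sqrt{k^*M_r}\,L\ln\big(\bar d(2+M_r)\big)+\nu k^*M_rL^2\Big).$$

The value $M_r$ doubles from one stage to the next and is at most $M$ in the last stage. Thus $\sum M_r\le2M$ and $\sum\sqrt{M_r}\le4\sqrt M$. Summing over the $J$ stages proves the remaining bounds. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 2

For the losses (5), an entry query $(i,x,e)$ reveals exactly $z_{i,e}$. In each construction below, we draw a hidden parameter and then draw the $z_i$ independently from a distribution determined by it. Every realization satisfies (5).

Let $x^\circ$ be the mean of this distribution divided by $\rho$. Since $n\ge M$,
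$$\mathbb E\|x^*-x^\circ\|^2\le\frac{B^2}{4\rho^2n}\le\frac\epsilon4.$$
By the triangle inequality in $L^2$, the algorithm must satisfy
$$\mathbb E\|\hat x-x^\circ\|^2\le3\epsilon.\tag{10}$$

**Averaging on a known support.** This is Assouad's argument. Choose a set $\mathcal E_0$ of $q=\nu k^*$ positions: $k^*$ diagonal positions for vectors, or $k^*$ parallel lines of length $\nu$ for matrices. Every matrix supported on $\mathcal E_0$ has rank at most $k^*$.

Put $\eta=8/\sqrt M\le1/4$, and draw $\zeta\in\{-1,1\}^{\mathcal E_0}$ uniformly. For $e\in\mathcal E_0$, let
$$z_{i,e}=\frac B{2\sqrt q}\,\chi_{i,e},$$
where the $\chi_{i,e}$ are independent signs with mean $\eta\zeta_e$. All other entries are zero. Then $x^\circ_e=\alpha\zeta_e$, where $\alpha=\eta B/(2\rho\sqrt q)$ and $q\alpha^2=16\epsilon$.

Let $Q_\zeta$ be the law of the transcript, including the algorithm's random seed. Let $\zeta^e$ denote $\zeta$ with coordinate $e$ flipped, and let $T_e$ be the number of distinct samples queried at position $e$. The Kullback–Leibler divergence between signs of means $\eta$ and $-\eta$ is $\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2$. The chain rule gives
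$$\mathrm{KL}(Q_\zeta\|Q_{\zeta^e})\le4\eta^2\,\mathbb E_\zeta T_e.$$
Since $\sum_eT_e\le T$, Pinsker's and Jensen's inequalities bound the average of $\mathrm{TV}(Q_\zeta,Q_{\zeta^e})$ over $\zeta$ and $e$ by $\sqrt{2\eta^2T/q}$.

If $T\le qM/512$, this average is at most $1/2$. The sign of $\hat x_e$ then differs from $\zeta_e$ with average probability at least $1/4$. Consequently $\mathbb E\|\hat x-x^\circ\|^2\ge q\alpha^2/4=4\epsilon$, contradicting (10). Hence
$$T>\nu k^*M/512.\tag{11}$$

The same argument applies when $\mathcal E_0$ is a single position, so that $q=1$. In that case one sign determines both $f_i$ and $\nabla f_i$. This proves part (ii).

**Finding a hidden support.** Put
$$k=\min\{k^*,\lfloor M/1024\rfloor\},\qquad\pi=\frac{16}{\sqrt{kM}},\qquad h=\lfloor D/k\rfloor.$$
Then $k\ge1$, $k\pi\le1/2$, $h\ge4$ and $kh\ge D/2$.

Fix $k$ disjoint blocks of $h$ positions. In each block choose one *hidden* position, uniformly and independently. For each hidden position, with probability $\pi$, the sample $z_i$ equals $B/2$ there and zero elsewhere. With the remaining probability $1-k\pi$, it is zero. The sum of the samples has at most $k$ nonzero entries, so (5) holds. The matrix $x^\circ$ equals $\alpha=\pi B/(2\rho)$ at the hidden positions and zero elsewhere, and $k\alpha^2=64\epsilon$.

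Let $T_0=h/(8\pi)$ and suppose that $T\le kT_0/4$. Call a block *busy* if it receives more than $T_0$ queries. At most $k/4$ blocks are busy. Call a block *solved* if the squared error of $\hat x$ against $x^\circ$ on that block is below $\alpha^2/4$.

Fix a block. Condition on the algorithm's seed and on the hidden positions and data of all other blocks. The hidden position of the fixed block remains uniform. Given that position, each sample is nonzero there with probability at most
$$\frac\pi{1-(k-1)\pi}\le2\pi.$$

Consider the *null run*, in which all data in this block are replaced by zero. Under our conditioning, this run is deterministic. Define two events.

1. One of the first $\lfloor T_0\rfloor$ queries of the null run to this block addresses a nonzero entry of the actual data. This has probability at most $2\pi T_0/h=1/4$.
2. The hidden position is the only position of the block at which the null output exceeds $\alpha/2$. This has probability at most $1/h\le1/4$.

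The actual run agrees with the null run until it reads a nonzero value in the block. If the block is not busy and the first event fails, the two runs therefore coincide. In that case the block can be solved only if the second event holds. Thus
$$\Pr(\text{solved})\le\Pr(\text{busy})+\tfrac12.$$

Summing over blocks, at least $k/4$ blocks are unsolved in expectation. This gives $\mathbb E\|\hat x-x^\circ\|^2\ge k\alpha^2/16=4\epsilon$, again contradicting (10). Hence
$$T>\frac{kh}{32\pi}\ge\frac{D\sqrt{kM}}{1024}.$$
Since $k\ge\min\{k^*,M/2048\}$, this inequality and (11) prove part (i). $\square$

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 2

Fix $c$. In the first equation of (4), the left side increases from zero on $[0,\sigma_j]$, while the right side decreases to zero. There is therefore a unique solution $\omega_j(c)$, and it is continuous and nondecreasing in $c$. The left side of the second equation is then continuous and strictly increasing in $c$, with limits $-\infty$ and $+\infty$. This proves existence and uniqueness.

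The matrix $H(\theta-w)$ has eigenvalues $\pm(\sigma_j-\omega_j)$ with eigenvectors $(p_j;\pm q_j)/\sqrt2$. Its remaining $|d_1-d_2|$ eigenvalues are zero. It follows that
$$H^*Z=\sum_j2e^{c/\lambda}\sinh\Big(\frac{\sigma_j-\omega_j}\lambda\Big)p_jq_j^\top=w.$$
Using $\cosh^2=1+\sinh^2$, we also get
$$\operatorname{tr}Z=\sum_j\sqrt{\omega_j^2+4e^{2c/\lambda}}+|d_1-d_2|e^{c/\lambda}\ge\|w\|_*.$$
The relations $w_0=H^*Z_0$ and $\|w_0\|_*\le\tau_0$ are immediate.

The second equation of (4) now reads $c_t=c_{t-1}-2\gamma\tau_t$. Since $\lambda\log Z_t=H(\theta_t-w_t)+c_tI$ for all $t\ge0$,
$$\lambda(\log Z_t-\log Z_{t-1})=-H(a_tg_t+\Delta_t)-2\gamma\tau_tI.$$
Take the inner product with $Z^*-Z_t$ and rearrange:
$$a_t\langle g_t,w_t-w^*\rangle=\lambda\langle\log Z_t-\log Z_{t-1},Z^*-Z_t\rangle+\langle\Delta_t,w^*-w_t\rangle+2\gamma\tau_t(\tau_*-\tau_t).$$
Direct expansion gives
$$\langle\log Z_t-\log Z_{t-1},Z^*-Z_t\rangle=S(Z^*\|Z_{t-1})-S(Z^*\|Z_t)-S(Z_t\|Z_{t-1}),$$
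$$2\langle\Delta_t,w^*-w_t\rangle=\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2-\|\Delta_t\|^2.$$
Finally, $2\tau_t(\tau_*-\tau_t)\le\tau_*^2-\tau_t^2$. Substitution proves the lemma. $\square$

### D.2 Proof of Lemma 3

Define the batch mean and the batch variances of entries and lines by
$$\bar G=\frac1m\sum_hG^h,\qquad\delta_e=\frac1m\sum_h(G^h_e-\bar G_e)^2,\qquad\beta_u=\sum_{e\in u}\delta_e.$$
These are used only in the analysis. By Assumption 3, both $\|G^h-G^{h'}\|$ and $\|G^h-\bar G\|$ are at most $2B$. The variance is at most the second moment about $\nabla f(y)$, so
$$\sum_e\delta_e\le B^2,\qquad\sum_u\beta_u\le2B^2.\tag{12}$$

**Parts (a) and (b).** Condition on steps 1 and 2 of Algorithm 1. The sizes $m_e$ are then fixed, and the entries $g_e$ are independent, with means $\bar G_e$ and variances $\delta_e/m_e$. Since $\mathbb E\bar G=\nabla f(y)$, part (a) follows.

The pilot in step 2 evaluates at most $2PD$ entries. Every position lies on two lines, so $\sum_uv_u\le8B^2$ and $\sum_un_u\le2\mu^2+K$. Every line contains at most $\nu$ positions. Hence
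$$\sum_em_e\le D(1+\mu)+\nu(2\mu^2+K),$$
which proves (b).

**Part (c).** We split $\nabla f(y)-g$ into $\nabla f(y)-\bar G$ and $\bar G-g$.

*The batch error.* By Young's inequality and independence of the samples,
$$\mathbb E\big[a\langle\nabla f(y)-\bar G,\Delta\rangle-\tfrac18\|\Delta\|^2\big]\le2a^2\,\mathbb E\|\nabla f(y)-\bar G\|^2\le\frac{2a^2B^2}m.\tag{13}$$
It remains to bound the expectation of
$$W=a\langle\bar G-g,\Delta\rangle-\tfrac18\|\Delta\|^2-\lambda S(Z'\|Z).$$

*A bad pilot.* Call the pilot *good* if $\beta_u\le4B^2/\mu+v_u$ for every line $u$, and *bad* otherwise. Given the batch, $v_u$ is an average of $P$ independent variables in $[0,4B^2]$ with mean $2\beta_u$. A line can violate the condition only if $\beta_u>4B^2/\mu$ and $v_u<\beta_u$. For a line with $\beta_u>4B^2/\mu$, the multiplicative Chernoff bound gives
$$\Pr(v_u<\beta_u)\le\exp\Big(-\frac{P\beta_u}{16B^2}\Big)\le e^{-P/(4\mu)}\le\frac1{\bar dm}.$$
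Thus the pilot is bad with probability at most $1/m$.

We always have $W\le2a^2\|\bar G-g\|^2$. Given the batch and the pilot, the mean of this bound is at most $2a^2B^2$, by (12) and $m_e\ge1$. Therefore
$$\mathbb E[W\mathbf 1_{\rm bad}]\le\frac{2a^2B^2}m.\tag{14}$$

*A good pilot.* Condition on the batch and a good pilot, and put $X=(a/\lambda)H(\bar G-g)$. Klein's inequality for the pair $Z'$ and $e^{\log Z+X}$ gives
$$\langle X,Z'\rangle-S(Z'\|Z)\le\operatorname{tr}e^{\log Z+X}-\operatorname{tr}Z.$$
This holds for every $Z'\succeq0$, however it depends on $g$. Since $a\langle\bar G-g,\Delta\rangle=\lambda\langle X,Z'-Z\rangle$ and $\mathbb EX=0$,
$$\mathbb EW\le\lambda\big(\mathbb E\operatorname{tr}e^{\log Z+X}-\operatorname{tr}Z\big).\tag{15}$$

Let $U_e$ be the matrix with a one at position $e$ and zeros elsewhere. Then $X$ is the sum of the independent centered matrices
$$X_{e,l}=\frac a{\lambda m_e}\big(\bar G_e-G_e^{h(e,l)}\big)H(U_e),\qquad e\in\mathcal E,\quad1\le l\le m_e,$$
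where $h(e,l)$ are the indices drawn in step 4. Each satisfies $\|X_{e,l}\|_{\rm op}\le2aB/(\lambda m_e)\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and Lemma 1(d) yield
$$\log\mathbb Ee^{X_{e,l}}\preceq\log(I+\mathbb EX_{e,l}^2)\preceq\mathbb EX_{e,l}^2.$$
Put $V=\sum_{e,l}\mathbb EX_{e,l}^2$. Apply Lemma 1(c) to the summands one at a time, and then apply parts (d) and (b):
$$\mathbb E\operatorname{tr}e^{\log Z+X}\le\operatorname{tr}e^{\log Z+V}\le\operatorname{tr}(Ze^V).\tag{16}$$

The matrix $H(U_e)^2$ is diagonal, with ones at the two lines through $e$. Hence $V$ is diagonal, and
$$V_{uu}=\frac{a^2}{\lambda^2}\sum_{e\in u}\frac{\delta_e}{m_e}\le\frac{\mu^2\beta_u}{4B^2(\mu+n_u)}.$$
Because the pilot is good, $\mu^2\beta_u/(4B^2)\le\mu+n_u$. Thus $V_{uu}\le1$, and so $e^{V_{uu}}-1\le2V_{uu}$. Because $n_u\ge KZ_{uu}/\operatorname{tr}Z$, we also have
$$Z_{uu}V_{uu}\le\frac{\mu^2\beta_u\operatorname{tr}Z}{4B^2K}.$$
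Combining these bounds with (12), (15) and (16), and then substituting (3),
$$\mathbb EW\le2\lambda\sum_uZ_{uu}V_{uu}\le\frac{\lambda\mu^2}K\operatorname{tr}Z=\frac{r\operatorname{tr}Z}{N\sqrt{k^*}}\le\frac{r^2}N+\frac\gamma4(\operatorname{tr}Z)^2.\tag{17}$$

The right side of (17) is nonnegative and does not depend on the batch or the pilot, so it also bounds $\mathbb E[W\mathbf 1_{\rm good}]$. Adding (13) and (14), and using $4a^2B^2/m\le r^2/N$, proves part (c). $\square$
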